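# The Minimax Regret of Block MDPs, via Localized Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Block MDP is the basic model of reinforcement learning with rich observations, but its optimal regret has been unknown. Consider $S$ latent states, $A$ actions, horizon $H$, and a decoder class of log-size $L$ at each layer. The best available bound after $T$ episodes is $\widetilde O(H\sqrt{SA(SA+L)T})$, whereas observed latent states allow $\widetilde O(\sqrt{HSAT})$.

We show that for any fixed number of actions, and $T$ beyond a polynomial threshold, the minimax regret is
$$\widetilde\Theta\Big(H\sqrt{S\,(L+\sqrt{SL})\,T}\Big).$$
In particular, the exponent of $S$ is $3/4$ for small decoder classes. The dependence on $A$ is exactly $\sqrt A$ when $L\ge S$, and lies between $\sqrt A$ and $A$ otherwise. Our algorithms adapt the penalized Bellman tests and clipped density ratios of Amortila et al. (2024), and localize them to small parts of the observation space.

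## 1 Introduction

A central goal of reinforcement learning theory is to explore efficiently when simple dynamics are hidden behind complex observations. The Block MDP (Krishnamurthy et al., 2016; Du et al., 2019) isolates this difficulty. The latent dynamics are tabular, and an unknown *decoder* from a known class $\Phi$ maps observations to latent states. Many algorithms learn such models from polynomially many episodes (Jiang et al., 2017; Misra et al., 2020; Zhang et al., 2022; Mhammedi et al., 2023).

The sharpest regret bound we know of comes from *coverability* (Xie et al., 2023). It multiplies the number of state-action pairs by the complexity $SA+\log|\Phi|$ of the value class, and so is linear in $S$. Tabular regret grows as $\sqrt S$ (Azar et al., 2017; Zhang et al., 2024). One might hope that an unknown decoder costs only a power of $\log|\Phi|$ on top of the tabular rate. We therefore ask:

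> *How much regret does an unknown decoder cost?*

**Our contributions.** Write $L=\log|\Phi|$.

- **Large decoder classes.** A short optimistic algorithm has regret $\widetilde O(H\sqrt{SA(S+L)T})$ (Theorem 3.1). This is optimal in every parameter when $L\ge S$.
- **Small decoder classes.** For $L\le S$, a second algorithm has regret $\widetilde O(HA(S^3L)^{1/4}\sqrt T)$, plus a term that is polylogarithmic in $T$ (Theorem 4.2). To our knowledge, this is the first bound whose leading term is sublinear in $S$.
- **A lower bound.** Every algorithm has regret $\widetilde\Omega(H\sqrt{SA(L+\sqrt{SL})T})$ on some instance (Theorem 5.1). Even a decoder class of polynomial size thus costs a factor $\sqrt H\,S^{1/4}$ over the tabular rate, up to logarithms.

The upper bounds build on the GLOW algorithm of Amortila, Foster, Jiang, Sekhari and Xie (2024). GLOW tests Bellman residuals against weight functions with a quadratic penalty. It clips density ratios where coverage is poor, and pays for the clipped part with a coverability potential. That work concerns which representation conditions permit online learning, and does not study minimax rates for Block MDPs.

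**Paper organization.** Section 2 defines the problem, Sections 3 and 4 give the algorithms, and Section 5 gives the lower bound. Related work and all proofs are in the appendix.

### 1.1 Preliminaries

**Block MDPs.** At layer $h\in[H]$, a latent state $s_h\in[S]$ emits an observation $x_h\sim q_h(\cdot\mid s_h)$ in a countable set $\mathcal X$. The learner picks $a_h\in[A]$, and $(r_h,s_{h+1})$ is drawn from a law depending only on $(h,s_h,a_h)$. A decoder $\phi_h^\star$ satisfies $\phi_h^\star(x_h)=s_h$. Rewards are nonnegative and sum to at most one from any state. The first observation is fixed; a random start costs one extra layer.

**Notation.** Let $d_h^\pi$ be the law of $x_h$, or of $(x_h,a_h)$, under $\pi$. Let $J(\pi)$ be the value of $\pi$ and $J^\star$ the optimal value. Define
$$[\mathcal T_hv](x,a)=\mathbb E[r_h+v(x_{h+1})\mid x_h=x,a_h=a],\qquad \mathrm{gap}_h=V_h^\star-Q_h^\star .$$
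The letters $c,C$ denote absolute constants when they do not name a cell, and $\lesssim$ hides such constants. The notation $\widetilde O$ hides powers of $\log(2HSAT)$.

## 2 Problem Setup: Decoder Classes and Minimax Regret

**Assumption 2.1 (Decoder realizability).** The learner knows a finite class $\Phi$ of maps $\mathcal X\to[S]$, with $\log|\Phi|\le L$ and $L\ge1$, such that $\phi_h^\star\in\Phi$ for every $h$.

Different layers may use different decoders, as in Zhang et al. (2022). The learner has no model of the emissions, and no reachability condition is assumed.

The regret is $\mathrm{Reg}=\sum_{t\le T}(J^\star-J(\pi^t))$. The *minimax regret* $\mathfrak R(T)$ is the worst case, over $\mathcal X$ and $\Phi$, of the best expected regret that an algorithm can guarantee under Assumption 2.1.

A *cell* of $\phi$ is a set $\phi^{-1}(s)$. A *$\phi$-table* is a function of $\phi(x)$, or of $(\phi(x),a)$. Every backup $\mathcal T_hv$ is a $\phi_h^\star$-table. Let $\Pi$ be the set of deterministic policies in which each $\pi_h$ is a table for some decoder in $\Phi$.

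## 3 Regret for Large Decoder Classes

### 3.1 Algorithm and Key Ideas

Two observations remove a factor $\sqrt A$ from the coverability bound. First, a value function and a policy have only $S$ parameters each per layer. Second, inside one true cell, their Bellman error is a table for their own decoder. The true cells are unknown, so we test all cells of all decoders.

**Algorithm 1.** A candidate consists, for each $h$, of a decoder $\phi_h\in\Phi$ and $\phi_h$-tables $V_h:\mathcal X\to[0,1]$ and $\pi_h:\mathcal X\to[A]$. Set $V_{H+1}=0$ and $\beta=C(L+S\log(2HSAT))$.

In episode $t$, play the policy of a candidate maximizing $V_1(x_1)$ subject to
$$\sum_{i<t}\mathbb 1\{x_h^i\in c,\ a_h^i=\pi_h(x_h^i)\}\Big[w(x_h^i)\big(V_h(x_h^i)-r_h^i-V_{h+1}(x_{h+1}^i)\big)-\tfrac12w(x_h^i)^2\Big]\le\beta .\tag{1}$$
The constraint is imposed for every $h$, every cell $c$ of every decoder, and every $\phi_h$-table $w:\mathcal X\to[0,1]$.

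### 3.2 Main Result

**Theorem 3.1.** Under Assumption 2.1, Algorithm 1 satisfies $\mathbb E[\mathrm{Reg}]=\widetilde O(H\sqrt{SA(S+L)T})$.

## 4 Regret for Small Decoder Classes

Throughout this section, $L\le S$.

### 4.1 Algorithm and Key Ideas

The term $S$ in $\beta$ is the cost of *learning* a table within a cell. *Checking* whether a given predictor misses such a table costs only about $\sqrt{SL}$. We run these checks on clusters of observations on which density ratios are nearly constant. Few clusters can fail, so the part that remains unchecked has small coverability.

Set
$$m=\lceil C_0HSA\log(2HSAT)\rceil,\qquad\kappa=m^{-6},\qquad\zeta=m^{-9},$$
$$\beta=CSA\log(mT),\qquad \ell=C(L+\log(mT)),\qquad \tau=A\sqrt{S\ell}+\ell .$$
The constant $C_0$ is large enough that $\beta,\ell,\tau\le m$.

**Warm start.** Coarse density ratios and values can be learned at a cost that is polylogarithmic in $T$.

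**Lemma 4.1.** Using $m^{O(1)}$ episodes, one can compute for each $h$:

- a decoder $\psi_h$, whose cells we call *clusters*, and a $\psi_h$-table $Q_h^0\in[0,1]$;
- numbers $p_h^\pi(c)\in\{0\}\cup[1/S,1]$ for each $\pi\in\Pi$ and cluster $c$;
- sets $\Lambda_h(\phi)\subseteq\Lambda_h'(\phi)\subseteq\mathcal X$ for each $\phi\in\Phi$.

Call $\mathcal R_h=\mathcal X\setminus\Lambda'_h(\phi_h^\star)$ the *regular* set. With probability $1-1/T$, there are distributions $\nu_{h,c}$ on the clusters such that:

- **(W1)** Every policy reaches each $\Lambda_h'(\phi)$ with probability at most $\zeta$.
- **(W2)** $|Q_h^0-Q_h^\star|\le\zeta$ outside $\Lambda_h(\phi_h^\star)$.
- **(W3)** From any $x\in\mathcal R_h$ and any action, each $\Lambda_{h+1}(\phi)$ is reached with probability at most $\zeta$.
- **(W4)** For $\pi\in\Pi$ we have $\sum_cp_h^\pi(c)\le2$, and for $x\in c\cap\mathcal R_h$,
$$\tfrac12p_h^\pi(c)\,\nu_{h,c}(x)\le d_h^\pi(x)\le2\max\{p_h^\pi(c),1/S\}\,\nu_{h,c}(x).$$
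- **(W5)** Call $c$ *active* if $p_h^\pi(c)>0$ for some $\pi\in\Pi$. An active cluster's $\nu_{h,c}$ can be sampled using at most $m^2$ episodes in expectation.

Write $V_h^0=\max_aQ_h^0$ and $\mathrm{gap}_h^0=V_h^0-Q_h^0$. At layer $H+1$, all value functions are zero and all the sets $\Lambda$ are empty.

**Candidates.** A candidate $f$ has, for each $h$, a decoder $\phi_h$ and $\phi_h$-tables $R_h\in[0,2]$ and $U_h\in[-1,1]$. We require $Q_h:=R_h+U_h\in[0,1]$, and $|Q_h-Q_h^0|\le\zeta$ outside $\Lambda_h(\phi_h)$. Let $V_h=\max_aQ_h$, and let $\pi_f\in\Pi$ be greedy for $Q$.

Each table predicts a *response*:

- $R_h$ predicts $r_h+V_{h+1}^0(x_{h+1})$, which does not depend on the candidate.
- $U_h$ predicts $(V_{h+1}-V_{h+1}^0)(x_{h+1})$, which has small variance on $\mathcal R_h$.

**The audit statistic.** Given responses $y_i$ and baselines $b_i$, with the indices divided into groups, define
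$$\mathsf T=\sum_{G:\,|G|\ge2}\Big[\sum_{i\in G}(y_i-b_i)^2-\frac{|G|}{|G|-1}\sum_{i\in G}(y_i-\bar y_G)^2\Big],\tag{2}$$
where $\bar y_G$ is the group average.

**Algorithm 2.** Run the warm start and let $\mathcal F^1$ contain all candidates. Phase $k=1,2,\dots$ starts from $\mathcal F^k$ and uses
$$n=2^km^{16},\qquad\theta=m^5/\sqrt n,\qquad B=4HA/\theta,\qquad\rho=\sqrt{SA\tau/n}.$$
The candidates that survive the following four steps form $\mathcal F^{k+1}$. The algorithm stops after $T$ episodes, and plays arbitrarily if no candidate remains.

**Step 1 (Training).** Alternate $n$ *optimistic* episodes with $n$ *exploratory* episodes. An optimistic episode plays a surviving candidate that maximizes $V_1(x_1)$.

After every episode, discard each candidate that violates
$$\sum_i\big(Z_i-Z_i^2/16\big)\le\beta,\qquad Z_i=w(x_h^i,a_h^i)\big(\Theta(x_h^i,a_h^i)-y_i\big),\tag{3}$$
where the sum is over this phase's training episodes. Here $h\in[H]$, the table $\Theta$ is $R_h$ or $U_h$, and $y_i$ is its response. The weights are
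$$w=\mathbb 1_E\cdot\mathrm{clip}_{[-1,1]}\big((\Theta-\Theta')/u\big).$$
They range over $\phi'\in\Phi$, all $\phi'$-tables $\Theta'\in[-1,2]$, scales $u\in\{2,\kappa\}$, and sets $E\in\{\mathcal X,\ \mathcal X\setminus\Lambda_h'(\phi')\}$.

Exploratory episode $t$ draws a policy from a distribution $P_t$ over the policies of surviving candidates. The probabilities are proportional to scores, which start each phase at one. For a distribution $P$ on $\Pi$, put
$$p_h^P(c)=\mathbb E_{\pi\sim P}\,p_h^\pi(c),\qquad W_h^P(x,a)=\mathbb E_{\pi\sim P}\big[p_h^\pi(\psi_h(x))\mathbb 1\{\pi_h(x)=a\}\big].$$
After each exploratory episode, with probability $Bm/n$, draw $x_{h,c}\sim\nu_{h,c}$ for every layer and active cluster. Then multiply each score by $1+\Gamma_t(\pi)/B$, where
$$\Gamma_t(\pi)=\sum_{h,c}p_h^\pi(c)\Big[\frac1{W_h^{P_t}(x_{h,c},\pi_h(x_{h,c}))+\theta}+\frac A{p_h^{P_t}(c)+\theta}\Big].$$
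Let $\bar P=\frac1n\sum_tP_t$. Let $\widehat R$ be the $R$-tables of any one candidate that survives training.

**Step 2 (Audit for small errors).** Run $n$ fresh episodes with policies drawn independently from $\bar P$. For each $h$ and cluster $c$, let $I$ contain the episodes with $x_h\in c$. Compute $\mathsf T$ on $I$ with responses $r_h+V^0_{h+1}(x_{h+1})$, baselines $\widehat R_h(x_h,a_h)$, and groups given by $(\phi_h(x_h),a_h)$. Require
$$\sum_{i\in I}\min\{|R_h-\widehat R_h|(x_h^i,a_h^i),\kappa\}^2\le2\mathsf T+C\tau.\tag{4}$$

**Step 3 (Audit for large errors).** Run $n$ more episodes from $\bar P$, now with *probes*. At each layer until the first probe, draw a uniform action $\tilde a$. Probe by playing it with probability $\rho_h(x_h,\tilde a)=\rho/(\mathrm{gap}_h^0(x_h,\tilde a)+\kappa)$. After a probe, act greedily for $Q^0$.

For each $h$, cluster $c$ and $\phi'\in\Phi$, call an episode *eligible* if it has no probe before layer $h$ and $x_h\in c\setminus\Lambda_h'(\phi')$. Group the eligible episodes by $(\phi_h(x_h),\tilde a)$, and let $\lambda_G$ be the sum of the probe probabilities in group $G$. For each power of two $\lambda\ge1/m$, let $\mathcal C_\lambda=\{G:\lambda\le\lambda_G<2\lambda\}$.

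Compute $\mathsf T$ on the episodes in these groups that are probed at layer $h$. Use baselines $Q_h^0(x_h,\tilde a)$ and responses $r_h+\overline V(x_{h+1})$. The envelope $\overline V$ equals $1$ on $\Lambda_{h+1}(\phi_{h+1})$ and $\min\{1,V_{h+1}^0+\zeta\}$ elsewhere. With $\lambda_1=\min\{1,\lambda\}$, require
$$\lambda_1\sum_{G\in\mathcal C_\lambda}\lambda_G\,(Q_h-Q_h^0)_+(G)^2\le C\big(\mathsf T_++\lambda_1\tau+\ell\big).\tag{5}$$
Both $Q_h$ and $Q_h^0$ are constant on each group, so the left side is well defined.

**Step 4 (Value test).** Require $V_1(x_1)\ge\widehat J-\sqrt{\ell/n}$, where $\widehat J$ is the average return of the phase's optimistic episodes.

### 4.2 Main Result

**Theorem 4.2.** Under Assumption 2.1 with $L\le S$, Algorithm 2 satisfies
$$\mathbb E[\mathrm{Reg}]\le\widetilde O\big(HA\,(S^3L)^{1/4}\sqrt T\big)+\mathrm{poly}(H,S,A,\log T).$$

### 4.3 Proof Sketch

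Treat $A$ as constant. Training gives $\widehat R$ a total squared error of about $S$, so only about $S/\tau$ clusters carry error above $\tau$. On all other clusters, Step 2 reduces the confidence radius from $S$ to $\tau$ for errors below $\kappa$. The scores ensure that $\bar P$ covers every surviving policy, apart from a small clipped mass.

Errors above $\kappa$ can hide in cells that hold fewer than one sample on average. Step 3 handles them by counting collisions at known probe rates. Each probe rate is inversely proportional to the cost of the probe.

What remains has coverability about $S/\tau$. The potential argument charges it $\sqrt{(S/\tau)\cdot ST}$ per layer, while the audited part costs $\sqrt{S\tau T}$. Both are at most about $(S^3L)^{1/4}\sqrt T$.

## 5 A Matching Lower Bound

**Theorem 5.1.** Suppose $S\ge128$, $A\ge2$, $H\ge\log_2S$, $L\ge C\log(HSA)$ and $T\ge H^2SA(L+\sqrt{SL})$. Then
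$$\mathfrak R(T)\ge c\,\frac H{\log S}\sqrt{SA(L+\sqrt{SL})\,T}.$$

The instance has about $S$ rooms in each of about $H/\log S$ stages. One room per stage hides $\Theta(S)$ extra latent states, and the learner must test every room for them. A test ends the episode, so the costs of different stages add.

**Corollary 5.2.** Under the conditions of Theorem 5.1:

1. If $L\ge S$, then $\mathfrak R(T)=\widetilde\Theta(H\sqrt{SALT})$.
2. For any $L$, if $A$ is fixed and $T\ge(HS)^C$, then $\mathfrak R(T)=\widetilde\Theta\big(H\sqrt{S(L+\sqrt{SL})T}\big)$.

**Remark 5.3.** If one decoder is shared by all layers, both upper bounds apply unchanged. The hard instance then needs a class of log-size $O(HL)$.

## 6 Discussion

These results determine the joint dependence of the minimax regret on $H$, $S$, $L$ and $T$. Three questions remain.

**Actions.** For $L<S$, the bounds differ by a factor of at most $\sqrt A$, and we have not closed this gap.

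**Short runs.** The additive polynomial in Theorem 4.2 is large. The rate for smaller $T$ may be different.

**Computation.** Both algorithms search over the whole candidate class, so neither is computationally efficient.

## Appendix A: Additional Related Work

**Block MDPs.** The bound $\widetilde O(H\sqrt{SA(SA+L)T})$ is Theorem 1 of Xie et al. (2023) for the GOLF algorithm (Jin et al., 2021), with coverability $SA$ and a union bound taken layer by layer. Contextual bandits give a lower bound of $\widetilde\Omega(\sqrt{ALT})$ (Agarwal et al., 2012). Jedra et al. (2023) study decoding without a decoder class. Kandemir and Çelikok (2026) give a lower bound with a constant number of latent states and the class of all labellings. The preprint *Near-optimal PAC Learning for Low-rank MDPs* (arXiv:2612.28975) assumes a class of full transition kernels, which we do not have.

**Testing.** The gap between testing and estimation is classical (Baraud, 2002; Paninski, 2008). Foster et al. (2019) and Kong et al. (2020) exploit it in contextual bandits.

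**Other borrowed tools.** The covering distribution $\bar P$ follows the policy elimination method of Dudík et al. (2011). The probe rates are the inverse gap weights of Abe and Long (1999). The split $Q=R+U$ is a reference-advantage decomposition (Zhang et al., 2020). The per-observation potential in Appendix C is close to that of Xu and Zeevi (2020).

## Appendix B: Technical Tools

We use two standard consequences of Freedman's inequality for an adapted sequence $Y_i$. Each holds with probability at least $1-2e^{-u}$.

- **(F)** If $|Y_i|\le3$ and $0<\lambda<1/6$, then $|\sum_i(Y_i-\mathbb E_{i-1}Y_i)|\le\lambda\sum_i\mathbb E_{i-1}Y_i^2+u/\lambda$.
- **(M)** If $0\le Y_i\le b$, then each of $\sum_iY_i$ and $\sum_i\mathbb E_{i-1}Y_i$ is at most twice the other plus $8bu$.

Our sums are Lipschitz in the table entries. We make these bounds uniform by a union bound over decoders, times and a polynomially fine net. All failure probabilities add up to $O(1/T)$, which costs $O(1)$ expected regret. We work on the success event throughout.

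We also use two standard identities. For any $V$ with $V_{H+1}=0$ and any policy $\pi$,
$$V_1(x_1)-J(\pi)=\sum_h\mathbb E^\pi\big[V_h(x_h)-[\mathcal T_hV_{h+1}](x_h,a_h)\big],\qquad J^\star-J(\pi)=\sum_h\mathbb E^\pi[\mathrm{gap}_h].\tag{6}$$

The next lemma is the potential argument of Xie et al. (2023) and Amortila et al. (2024), stated for randomly chosen sub-probability measures.

**Lemma B.1.** Let $\mu\ge0$ have total mass $K$. In round $t\le n$, let $(d,\delta)$ be a random pair of functions with $0\le d\le\mu$ and $0\le\delta\le1$, and write $\bar d_t=\mathbb Ed$. Suppose that $\sum_{i<t}\langle\bar d_i,\delta^2\rangle\le b$ surely in round $t$. Then
$$\sum_t\mathbb E\langle d,\delta\rangle\le\sqrt{2(b+K)Kn\log(1+n)}.$$

**Proof.** Put $D_t=\mu+\sum_{i<t}\bar d_i$. By Cauchy–Schwarz and $d^2\le\mu d$,
$$\langle d,\delta\rangle^2\le\langle D_t,\delta^2\rangle\langle d^2,1/D_t\rangle\le(b+K)\langle\mu,d/D_t\rangle.$$
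Since $v\le2\log(1+v)$ on $[0,1]$, we have $\sum_t\bar d_t/D_t\le2\log(1+n)$ pointwise. Apply Jensen's inequality, then Cauchy–Schwarz over $t$. ∎

**Lemma B.2 (Audit statistic).** Let $y_i\in[0,2]$ be independent with means $\mu_i$, and fix the baselines and groups. Delete the singleton groups, and suppose $D$ groups remain. With probability at least $1-Ce^{-u}$,
$$\mathsf T\le2\|\mu-b\|^2+C(\sqrt{Du}+u).$$
If $\mu$ is constant on each group, then also $\mathsf T\ge\frac12\|\mu-b\|^2-C(\sqrt{Du}+u)$.

**Proof.** Write $\mathsf T=\|y-b\|^2-y^\top My$. The matrix $M$ is positive semidefinite, has unit diagonal, and satisfies $\|M\|\le2$. With $e=\mu-b$ and $\xi=y-\mu$,
$$\mathsf T=\|e\|^2-\mu^\top M\mu+2\xi^\top(e-M\mu)+\xi^\top(I-M)\xi .$$
The matrix $I-M$ has zero diagonal, operator norm at most $1$, and squared Frobenius norm at most $2D$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), the last term has absolute value at most $C(\sqrt{Du}+u)$.

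By Hoeffding's inequality, the linear term has absolute value at most $\frac12\|e\|^2+\frac12\|M\mu\|^2+Cu$. Finally, $\|M\mu\|^2\le2\mu^\top M\mu$, and $M\mu=0$ when $\mu$ is constant on groups. ∎

## Appendix C: Proof of Theorem 3.1

For a candidate, let $\delta_h(x)=V_h(x)-[\mathcal T_hV_{h+1}](x,\pi_h(x))$. Let $\chi_i$ be the indicator in (1) and $Y_i$ the summand. Then $Y_i^2\le\frac{25}4\chi_iw^2$.

Each constraint involves three decoders, one cell and four tables with $S$ entries. Hence (F) gives, uniformly,
$$\Big|\sum_{i<t}Y_i-\sum_{i<t}\mathbb E_{i-1}\big[\chi_i(w\delta_h-\tfrac12w^2)\big]\Big|\le\tfrac14\sum_{i<t}\mathbb E_{i-1}[\chi_iw^2]+\beta .$$
The true candidate has $\delta_h=0$, so it is always feasible. By optimism and (6),
$$\mathrm{Reg}\le\sum_{t,h}\mathbb E^{\pi^t}[\delta_h^t(x_h)_+].$$

Fix $h$ and a latent state $s$, and let $c$ be its true cell. Write $d_t$ for the probability that $\pi^t$ reaches $s$, and $q=q_h(\cdot\mid s)$. On $c$, the function $(\delta_h^t)_+$ agrees with a $\phi_h^t$-table with values in $[0,1]$. Using that table as $w$ gives
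$$\sum_{i<t}d_i\,\mathbb E_{x\sim q}\big[\mathbb 1\{\pi_h^i(x)=\pi_h^t(x)\}\,\delta_h^t(x)_+^2\big]\le8\beta .$$
Let $D_t(x)=1+\sum_{i<t}d_i\mathbb 1\{\pi_h^i(x)=\pi_h^t(x)\}$. Cauchy–Schwarz gives $\mathbb E_q[(\delta_h^t)_+]\le\sqrt{9\beta\,\mathbb E_q[1/D_t]}$.

For each $x$, splitting the rounds by the action $\pi_h^t(x)$ shows that $\sum_td_t/D_t(x)\le2A\log(1+T)$. Therefore
$$\sum_td_t\,\mathbb E_q[(\delta_h^t)_+]\le\sqrt{18\beta A\log(1+T)\textstyle\sum_td_t}.$$
The quantities $\sum_td_t$ add up to $T$ over $s$. Summing over $s$ and $h$ gives $\mathrm{Reg}\le H\sqrt{18\beta SAT\log(1+T)}$. ∎

## Appendix D: Proofs from Section 4

### D.1 Proof of Lemma 4.1

We use the main theorem of Mhammedi et al. (2023), applied with $HS$ latent states and the class $\Phi^H$. For any $\xi>0$, it uses $\mathrm{poly}(H,S,A,L,\log T,1/\xi)$ episodes and succeeds with probability $1-1/(2T)$. It returns at most $HS$ policies per layer. For every latent state with maximal reaching probability at least $\xi$, one of these policies attains a quarter of that maximum.

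Let $\mu_h$ be the law of $x_h$ under the uniform mixture of these policies. For every policy $\pi$ and every $v:\mathcal X\to[0,1]$,
$$\mathbb E^\pi v(x_h)\le4HS\,\mathbb E_{\mu_h}v+S\xi.\tag{7}$$

**Coarse estimates.** Collect transitions from $\mu_h$ followed by a uniform action. Consider all functions $v\in[0,1]$ that depend on $x$ through two decoders. The conditional means of $v(x_{h+1})$ and $r_h+v(x_{h+1})$ are tables. With $\mathrm{poly}(m,1/\xi)$ samples, least squares over all tables estimates all of them to $L_1$ error $\xi$, by the usual covering argument.

Run fitted value iteration to get $\widehat Q$. Also run fitted policy evaluation for each $\pi\in\Pi$, with the indicator of a *joint cell* as terminal reward. A joint cell is an intersection of two cells. Every iterate depends on at most two decoders.

By (7), each layer adds error at most $\mathrm{poly}(m)\xi$ along any policy. So, for some $\xi'=\mathrm{poly}(m)\xi$, we have $\mathbb E_{\mu_h}\max_a|\widehat Q_h-Q_h^\star|\le\xi'$. We also have estimates $\hat d_h^\pi(E),\hat\mu_h(E)\in[0,1]$ that are accurate to $\xi'$ for all joint cells $E$.

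**Clusters.** Choose $\psi_h\in\Phi$ and a $\psi_h$-table $Q_h^0$ satisfying two conditions.

1. The average of $\max_a|Q_h^0-\widehat Q_h|$ over a fresh polynomial-size sample from $\mu_h$ is at most $2\xi'$.
2. For all $\pi\in\Pi$, all clusters $c$, and all intersections $E$ of $c$ with a cell,
$$|\hat d_h^\pi(E)\hat\mu_h(c)-\hat d_h^\pi(c)\hat\mu_h(E)|\le4\xi'.$$

The pair $(\phi_h^\star,Q_h^\star)$ qualifies, because density ratios are constant on true cells. For the chosen pair,
$$\mathbb E_{\mu_h}\max_a|Q_h^0-Q_h^\star|\le4\xi',\qquad|d_h^\pi(E)\mu_h(c)-d_h^\pi(c)\mu_h(E)|\le8\xi'.\tag{8}$$

Put $b'=\zeta/m^4$ and $b=b'\zeta/m^4$, and choose $\xi=m^{-O(1)}$ so that $\xi'\le b\zeta/m$. Let $\Lambda_h'(\phi)$ be the union of the joint cells of $(\psi_h,\phi)$ with $\hat\mu_h\le b'$. Define $\Lambda_h(\phi)$ likewise with threshold $b$. Set $\nu_{h,c}=\mu_h(\cdot\mid c)$ and $p_h^\pi(c)=\hat d_h^\pi(c)\mathbb 1\{\hat d_h^\pi(c)\ge1/S\}$.

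**Verification.** There are at most $S^2$ joint cells. So (7) gives (W1), and it also gives $d_h^\pi(\Lambda_h(\phi))\le b'\zeta/2$ for every policy. A regular observation belongs to a latent state of $\mu_h$-mass at least $b'/2$. Rolling in with $\mu_h$ and then playing a fixed action therefore proves (W3).

On a joint cell of $(\psi_h,\phi_h^\star)$, both $Q_h^0-Q_h^\star$ and $d_h^\pi/\mu_h$ are constant in $x$. The first bound in (8) thus gives (W2). For regular $x\in c$, the second gives
$$|d_h^\pi(x)-\hat d_h^\pi(c)\nu_{h,c}(x)|\le(16\xi'/b'+\xi')\,\nu_{h,c}(x)\le\nu_{h,c}(x)/(2S),$$
which implies (W4). By (7), an active cluster has $\mu_h(c)\ge1/(16HS^2)\ge m^{-2}$. Rejection sampling gives (W5). ∎

### D.2 Supporting Technical Results

Fix a phase. Our parameter choices ensure
$$\theta\le m^{-3},\qquad B\ge1,\qquad Bm\le n,\qquad\rho/\kappa\le1/(2m).$$
For a candidate, let $e_h^R$ and $e_h^U$ be its two tables minus the conditional means of their responses. Its Bellman error is
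$$\delta_h=Q_h-\mathcal T_hV_{h+1}=e_h^R+e_h^U.$$
By (W2), there is a true candidate $f^\star$ with decoders $\phi_h^\star$, with $Q=Q^\star$, and with both errors zero. Write $R^\star$ for its $R$-tables.

Let $v$ be a candidate's $V_{h+1}$ or its envelope $\overline V$. Then $|v-V_{h+1}^\star|\le2\zeta$ outside $\Lambda_{h+1}(\phi_{h+1})\cup\Lambda_{h+1}(\phi_{h+1}^\star)$. By (W2) and (W3),
$$|\mathcal T_hv-Q_h^0|\le5\zeta\quad\text{on }\mathcal R_h.\tag{9}$$

**Lemma D.1 (Training).** The candidate $f^\star$ passes (3). Every survivor satisfies
$$\sum_i\mathbb E_{i-1}[\delta_h^2]\le32\beta,\qquad\sum_i\mathbb E_{i-1}[(e_h^R)^2]\le8\beta,\qquad\sum_i\mathbb E_{i-1}\big[\mathbb 1_{\mathcal R_h}\min\{|e_h^U|,\kappa\}^2\big]\le4\kappa\beta .$$
The sums run over the training episodes so far, and the expectations include the draw of the policy.

**Proof.** We have $|Z_i|\le2$, and the tests have log covering number $O(SA\log(mT))$. By (F), the left side of (3) differs from $\sum_i\mathbb E_{i-1}[Z_i-Z_i^2/16]$ by at most $\frac1{16}\sum_i\mathbb E_{i-1}Z_i^2+\beta$. For $f^\star$ we have $\mathbb E_{i-1}Z_i=0$, so it passes.

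Now consider a survivor. For any weight with $\mathbb E_{i-1}Z_i^2\le4\mathbb E_{i-1}Z_i$, the same bound gives $\sum_i\mathbb E_{i-1}Z_i\le4\beta$. Take $\phi'=\phi_h^\star$, and let $\Theta'$ be the true conditional mean of the response.

The weight $w=e/2$ meets the moment condition for either error $e$. This proves the first two claims.

For the third, take $w=\mathbb 1_{\mathcal R_h}\mathrm{clip}_{[-1,1]}(e_h^U/\kappa)$. By (W3), the response of $U_h$ has variance at most $2\zeta$ on $\mathcal R_h$. Conditionally on $(x_h,a_h)$, we therefore have
$$\mathbb EZ^2\le w^2\big((e_h^U)^2+2\zeta\big)\le4we_h^U=4\,\mathbb EZ.$$
Finally, $\kappa we_h^U\ge\mathbb 1_{\mathcal R_h}\min\{|e_h^U|,\kappa\}^2$. ∎

**Lemma D.2 (Coverage).** Every policy $\pi$ that survives training satisfies
$$\sum_{h,c}p_h^\pi(c)\,\mathbb E_{x\sim\nu_{h,c}}\frac1{W_h^{\bar P}(x,\pi_h(x))+\theta}\lesssim HSA,\qquad\sum_{h,c:\,p_h^\pi(c)>0}\frac{p_h^\pi(c)}{p_h^{\bar P}(c)}\lesssim HS.$$
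The draws from the $\nu_{h,c}$ use at most $\sqrt n$ episodes in expectation.

**Proof.** For any sampled observations, $0\le\Gamma_t\le B$ and $\mathbb E_{\pi\sim P_t}\Gamma_t(\pi)\le2HSA$. Thus an update multiplies the total surviving score by at most $1+2HSA/B$. Discarding policies only lowers this total.

Let $N$ be the number of updates. For a surviving $\pi$, comparing its score with the total gives
$$\sum_{\text{updates }t}\Gamma_t(\pi)\le2B\log|\Pi|+4HSA\,N.$$
Here $\log|\Pi|\le m$, and $N\lesssim Bm$ by (M). Let $\bar\Gamma_t$ be the mean of $\Gamma_t$ over the sampled observations. By (M) and a union bound over $\Pi$,
$$\frac{Bm}n\sum_t\bar\Gamma_t(\pi)\lesssim Bm\cdot HSA.$$
Convexity of $v\mapsto1/(v+\theta)$ now gives the first claim. It also gives the second with $p_h^{\bar P}(c)+\theta$ in the denominator.

If $p_h^\pi(c)>0$, then $p_h^\pi(c)\ge1/S$. Hence $p_h^{\bar P}(c)+\theta\gtrsim1/(HS^2)$, which exceeds $2\theta$, and we may drop $\theta$. By (W5), the expected sampling cost is at most $Bm\cdot HSm^2\le\sqrt n$. ∎

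Call a cluster *bad* at layer $h$ if $\sum_{i\in I}(R_h^\star-\widehat R_h)^2>\tau$ in Step 2, and *good* otherwise. These labels are used only in the analysis.

**Lemma D.3 (Small errors).** The candidate $f^\star$ passes (4), and each layer has $O(\beta/\tau)$ bad clusters. For $f\in\mathcal F^{k+1}$ and every good cluster $c$,
$$\mathbb E_{x\sim\nu_{h,c}}\Big[\mathbb 1_{\mathcal R_h}(x)\sum_aW_h^{\bar P}(x,a)\min\{|\delta_h(x,a)|,\kappa\}^2\Big]\lesssim\tau/n.$$

**Proof.** Condition on the training data and on the layer-$h$ observations and actions of Step 2. Apply Lemma B.2 with $D\le SA$ and $u=\ell$, taking a union bound over clusters and decoders. Its error term is $O(\tau)$.

For $f^\star$, the means are constant on groups. Singletons add at most $SA\kappa^2\le1$ to the left side of (4). So $f^\star$ passes.

By Lemma D.1 and (M), the errors $(R_h^\star-\widehat R_h)^2$ sum to $O(\beta)$ over all of Step 2. This bounds the number of bad clusters.

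In a good cluster, $\mathsf T\lesssim\tau$ for every decoder. Then (4) and the triangle inequality give $\sum_{i\in I}\min\{|e_h^R|,\kappa\}^2\lesssim\tau$. The summands are at most $\kappa^2$, so passing to expectations uniformly over tables by (M) costs only $O(\kappa^2\beta)$.

Add the bound for $e_h^U$ from Lemma D.1. To finish, use $d_h^{\bar P}(x,a)\ge\frac12\nu_{h,c}(x)W_h^{\bar P}(x,a)$ on $c\cap\mathcal R_h$, which follows from (W4). ∎

**Lemma D.4 (Large errors).** The candidate $f^\star$ passes (5). For $f\in\mathcal F^{k+1}$, put $Y_h=(Q_h-Q_h^0-\kappa/4)_+^2$. For every cluster $c$,
$$p_h^{\bar P}(c)\,\mathbb E_{x\sim\nu_{h,c}}\Big[\mathbb 1_{\mathcal R_h}(x)\sum_a\frac{Y_h(x,a)}{\mathrm{gap}_h^0(x,a)+\kappa}\Big]=\widetilde O\Big(\frac{A\tau}{\rho n}\Big).$$

**Proof.** Fix $h,c,\lambda$ and the three decoders in the test. A union bound over these choices costs $\ell$. Condition on the trajectories up to $x_h$ and on the proposed actions $\tilde a$.

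The numbers $N_G$ of probes in the groups are independent binomials with means $\lambda_G$. Each group in $\mathcal C_\lambda$ has at least two trials, since probe probabilities are at most $1/(2m)$. Moreover, $\mathbb P(N_G\ge2)\le2\lambda^2$.

By (M), the class $\mathcal C_\lambda$ contains $O(SA\lambda+\ell)$ probes, and $O(SA\lambda_1^2+\ell)$ groups with $N_G\ge2$. Conditionally on the probes, Lemma B.2 therefore has error term $O(\lambda_1\tau+\ell)$.

*The true candidate passes.* For $f^\star$ we have $\overline V\ge V_{h+1}^\star$. The quantity $e_G=\mathcal T_h\overline V-Q_h^0$ is constant on each group, and $(Q_h^\star-Q_h^0)_+\le|e_G|\le2$. Lemma B.2 gives
$$\sum_GN_G\mathbb 1\{N_G\ge2\}e_G^2\lesssim\mathsf T_++\lambda_1\tau+\ell.$$
We claim that, for $v\in[0,1]$ and an absolute constant $c_1>0$,
$$\mathbb E\exp\big(-vN_G\mathbb 1\{N_G\ge2\}\big)\le\exp(-c_1v\lambda_1\lambda_G).$$
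If $\lambda_G\le4$, this follows from $\mathbb P(N_G=2)\ge\lambda_G^2e^{-8}/4$. If $\lambda_G>4$, it follows from $N_G\mathbb 1\{N_G\ge2\}\ge N_G-1$ and $\mathbb Ee^{-vN_G}\le e^{-v\lambda_G/2}$.

Take $v=e_G^2/4$, multiply over groups, and apply Markov's inequality. This yields
$$\lambda_1\sum_G\lambda_Ge_G^2\lesssim\sum_GN_G\mathbb 1\{N_G\ge2\}e_G^2+\ell,$$
so (5) holds for $f^\star$.

*Survivors have few large errors.* Take $\phi'=\phi_h^\star$, so that all eligible observations are regular. By (9) and Lemma B.2,
$$\mathsf T\lesssim\zeta^2SA\lambda+\lambda_1\tau+\ell.$$
Let $X_\lambda$ be the sum of $\lambda_G(Q_h-Q_h^0)(G)^2$ over groups in $\mathcal C_\lambda$ with $Q_h-Q_h^0\ge\kappa/4$.

If $X_\lambda>0$, then $\lambda_1X_\lambda\ge\lambda m^{-13}/16$, while $\zeta^2SA\lambda\le\lambda m^{-17}$. The latter term can thus be absorbed in (5), giving $X_\lambda\lesssim\tau+\ell/\lambda_1$. Also $X_\lambda\le2SA\lambda$. Since $\min\{\ell/\lambda,SA\lambda\}\le\sqrt{SA\ell}$, we get $X_\lambda\lesssim\tau$.

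There are $O(\log(mT))$ nonempty classes. Groups outside all classes have total $\lambda_G$ at most one. Consequently,
$$\sum_{i\text{ eligible}}\rho_h(x_h^i,\tilde a^i)\,Y_h(x_h^i,\tilde a^i)=\widetilde O(\tau).$$
Each summand is at most $1/m$, so (M) transfers this bound to expectations, uniformly over tables, at cost $O(\beta/m)$. Along any path, the probability of no earlier probe is at least $1/2$. The claim now follows from (W4) and the uniform choice of $\tilde a$. ∎

### D.3 Main Technical Result: Bound on the Audited Error

For $\pi\in\Pi$, let $\mathcal M_h(\pi)$ be the set of regular observations whose cluster $c$ is good and has $p_h^\pi(c)>0$.

**Lemma D.5.** For $f\in\mathcal F^{k+1}$ and $\pi=\pi_f$,
$$\sum_h\mathbb E^\pi\big[\mathbb 1\{x_h\in\mathcal M_h(\pi)\}\,\delta_h\big]\le\widetilde O(H\rho)+\tfrac12(J^\star-J(\pi)).$$

**Proof.** On $\mathcal R_h$ we have the pointwise bound
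$$\delta_h\le\min\{|\delta_h|,\kappa\}+\tfrac12\mathrm{gap}_h+\frac{16\,Y_h}{\mathrm{gap}_h^0+\kappa}.\tag{10}$$
This is immediate unless $\delta_h>\max\{\kappa,\mathrm{gap}_h/2\}$. In that case, (9) gives $Y_h\ge\delta_h^2/4$, and (W2) gives $\mathrm{gap}_h^0+\kappa\le4\delta_h$.

By (6), the middle term of (10) contributes at most $\frac12(J^\star-J(\pi))$. For the other two terms, use $d_h^\pi\le2p_h^\pi(c)\nu_{h,c}$ on $\mathcal M_h(\pi)$. By Lemmas D.2 and D.4, the last term contributes
$$\widetilde O\big(HS\cdot A\tau/(\rho n)\big)=\widetilde O(H\rho).$$

For the first term, we clip the density ratio. Write $W=W_h^{\bar P}(x,\pi_h(x))$ and split according to whether $W\ge\theta$.

On $\{W\ge\theta\}$, Cauchy–Schwarz and Lemma D.3 bound the contribution by a constant times
$$\sum_{h,c}p_h^\pi(c)\sqrt{\mathbb E_{\nu_{h,c}}\frac1{W+\theta}}\sqrt{\frac\tau n}\ \lesssim\ \sqrt{H\cdot HSA\cdot\frac\tau n}=H\rho.$$
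The last inequality uses $\sum_{h,c}p_h^\pi(c)\le2H$ and Lemma D.2.

On the clipped part, $\mathbb 1\{W<\theta\}\le2\theta/(W+\theta)$. Lemma D.2 bounds its contribution by $O(\kappa\theta HSA)=O(1/\sqrt n)$. ∎

### D.4 Proof of Theorem 4.2

By Azuma's inequality, $\widehat J$ is within $\sqrt{\ell/n}$ of the average value of the optimistic policies. So $f^\star$ passes Step 4. By Lemmas D.1, D.3 and D.4, it is never discarded.

Write $n_k$ for the value of $n$ in phase $k$, and put $\varepsilon_k=HA(S^3L)^{1/4}/\sqrt{n_k}$. In that phase, $H\rho=\widetilde O(\varepsilon_k)$.

**The unaudited part.** For $f\in\mathcal F^{k+1}$, define the following using the good clusters of phase $k$:
$$\mathrm{Exc}(f)=\sum_h\mathbb E^{\pi_f}\big[\mathbb 1\{x_h\notin\mathcal M_h(\pi_f)\}(\delta_h)_+\big].$$
Lemma D.5 and (6) imply
$$J^\star-J(\pi_f)\le2\big(J^\star-V_1(x_1)\big)+\widetilde O(\varepsilon_k)+2\,\mathrm{Exc}(f).\tag{11}$$

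By (W4), the occupancy of any $\pi\in\Pi$ outside $\mathcal M_h(\pi)$ lies below a single envelope, equal to

- $\sup_{\pi'}d_h^{\pi'}(x)$ outside $\mathcal R_h$;
- $2\nu_{h,c}(x)$ on the regular part of a bad cluster;
- $2\nu_{h,c}(x)/S$ on the regular part of a good cluster.

The first piece has mass at most $S\zeta$, by (W1) applied within each latent state. Counting actions, the envelope has mass
$$K\lesssim A(1+\beta/\tau)=\widetilde O(A\sqrt S).$$
Apply Lemma B.1 at each layer to the training episodes of phase $k+1$, with $b=32\beta$ from Lemma D.1. The sum of $\mathrm{Exc}$ over these episodes, averaged over each episode's choice of policy, is
$$\widetilde O\big(H\sqrt{SA\cdot A\sqrt S\cdot n_{k+1}}\big)=\widetilde O(n_{k+1}\varepsilon_k).\tag{12}$$

**Training and replay.** Optimistic candidates have $V_1(x_1)\ge J^\star$. By (11) and (12), their average regret in phase $k+1$ is $\widetilde O(\varepsilon_k)$. Step 4 then ensures that every member of $\mathcal F^{k+2}$ has $V_1(x_1)\ge J^\star-\widetilde O(\varepsilon_k)$.

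Apply (11) and (12) again, one phase later. In every phase $k\ge3$, the exploratory episodes have average regret $\widetilde O(\varepsilon_k)$. The same bound therefore holds for the mixture $\bar P$.

**Probes.** Use the gap identity in (6). The steps before a probe cost at most the regret of $\bar P$.

A probe at layer $h$ has expected gap at most $\rho+\zeta\rho/\kappa$, by (W1) and (W2). Trajectories probed at layer $h$ have law at most $\rho/\kappa$ times that of a policy which follows $Q^0$ after layer $h$. Their later gaps contribute at most $3H\zeta\rho/\kappa\le\rho$. So probing adds at most $3H\rho$ regret per episode.

**Conclusion.** The warm start and the first two phases cost $m^{O(1)}$. Each later phase costs $\widetilde O(n_k\varepsilon_k)$, including the draws counted in Lemma D.2. These costs grow geometrically, and any such phase that starts has $n_k\le T$. Summing proves the theorem. ∎

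## Appendix E: Proofs from Section 5

### E.1 Construction

Let $K$ be the largest power of two that is at most $S/4$. Set
$$G=\Big\lfloor\frac{H-1}{1+\log_2K}\Big\rfloor,\qquad p=\frac1{10G},\qquad M=\lfloor e^L/K\rfloor,$$
$$\tau_0=\log M+\sqrt{K\log M},\qquad\Delta=c_0G\sqrt{KA\tau_0/T},$$
where $c_0$ is a small constant. Our assumptions give $K\ge32$, $G\ge H/(2\log_2S)$, $\log M\ge L/2$ and $\Delta\le1/20$.

**Stages.** An episode has $G$ stages. In each stage, the learner walks down a known binary tree to one of $K$ rooms. In room $k$ it observes $(k,z)$, where $z_1,\dots,z_M$ are independent. Each coordinate equals $\bot$ with probability $1-p$, and is otherwise uniform on $[K]\times\{\pm1\}$.

Action $A$ continues to the next stage. Any other action *cashes out*: it pays a Bernoulli reward and moves to an absorbing state. Completing all stages pays $1/2$.

**Hidden parameters.** Each stage has an independent uniform parameter
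$$(k,a,j,\sigma)\in[K]\times[A-1]\times[M]\times\{\pm1\}^K.$$
Cashing out has mean reward $r_0=\frac12-\Delta$, with one exception. In room $k$, with action $a$ and $z_j=(b,u)$, the mean is $r_0+4\Delta\sigma_bu$.

**Decoders.** The decoder $\phi_{k,j}$ maps $(k,z)$ to $z_j$ when $z_j\ne\bot$. It maps every other observation to its tree node or to the absorbing state. This uses at most $3K+1\le S$ latent states per layer, and there are $KM\le e^L$ decoders. Each instance is therefore a Block MDP satisfying Assumption 2.1.

### E.2 Indistinguishability

Fix an algorithm, a stage, a pair $(k,a)$, and the parameters of the other stages. A *play* is a use of action $a$ in room $k$ of this stage. Let $\mathbb P_0$ be the law of the interaction when this stage has no exception. Let $\mathbb P_j$ be the law with coordinate $j$ and uniform $\sigma$, when the exception is switched off after $n$ plays.

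**Lemma E.1.** Suppose $\Delta^2pn\le c_0^2\tau_0$ and $65\Delta^2TM^{-1/4}\le1$. If $c_0$ is small enough and $M$ exceeds a large enough constant, then $\mathrm{TV}(\mathbb P_0,\frac1M\sum_j\mathbb P_j)\le1/4$.

**Proof.** Draw a vector $z_t$ for room $k$ in every episode, whether or not the room is visited. Let $Y_t$ indicate that episode $t$ contains one of the first $n$ plays. The learner may choose $Y_t$ after seeing $z_t$.

Just before $z_t$ is drawn, let $\mathcal L_t^j$ be the likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$, and let $\bar\sigma_t^j(b)$ be the posterior mean of $\sigma_b$. Put $\eta_t^j(b,u)=u\bar\sigma_t^j(b)$ and $\eta_t^j(\bot)=0$. If $r$ is the reward of the play, then
$$\mathcal L_{t+1}^j=\mathcal L_t^j\Big(1+Y_t\cdot4\Delta\,\eta_t^j(z_{t,j})\,\frac{r-r_0}{r_0(1-r_0)}\Big).$$
The $\chi^2$ divergence of this step, and hence its KL divergence, is at most $65\Delta^2Y_t\,\eta_t^j(z_{t,j})^2$.

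*Freezing.* Switch off the exception as soon as $\mathcal L^j\ge\sqrt M$. Call the resulting law $\mathbb Q_j$, and let $I_t^j$ indicate that freezing has not yet occurred. Then $\mathrm{TV}(\mathbb P_j,\mathbb Q_j)\le\mathbb Q_j(\text{frozen})$.

Let $\xi_t^j$ be mean-zero functions of one coordinate, bounded by one and determined before $z_t$ is drawn. Independence of the coordinates gives
$$\mathbb E_0\Big[\Big(\frac1M\sum_jI_t^j\mathcal L_t^j\,\xi_t^j(z_{t,j})\Big)^2\Big]\le\frac1{M^2}\sum_j\mathbb E_0\big[I_t^j(\mathcal L_t^j)^2\big]\le M^{-1/2}.\tag{13}$$
Take $\xi=\eta$. The martingale given by the density of $\frac1M\sum_j\mathbb Q_j$ then has variance at most $65\Delta^2TM^{-1/2}\le M^{-1/4}$. Hence
$$\mathrm{TV}\Big(\mathbb P_0,\frac1M\sum_j\mathbb Q_j\Big)\le\frac18.$$
It remains to show that freezing has average probability at most $1/8$.

*Selecting observations does not help.* Let $\xi_t^j\in[0,1]$ be determined before $z_t$ is drawn, with mean $\bar\xi_t^j$ over the coordinate. Change measure to $\mathbb P_0$ and apply (13) to $\xi-\bar\xi$. This gives
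$$\frac1M\sum_j\mathbb E_{\mathbb Q_j}\sum_tI_t^jY_t\,\xi_t^j(z_{t,j})\le\frac1M\sum_j\mathbb E_{\mathbb Q_j}\sum_tI_t^jY_t\,\bar\xi_t^j+TM^{-1/4}.\tag{14}$$

Put $v=65\Delta^2pn$, and use (14) with $\xi=\mathbb 1\{z\ne\bot\}$. The KL divergence from $\mathbb Q_j(\cdot\mid\sigma)$ to $\mathbb P_0$, averaged over $j$ and $\sigma$, is then at most $v+1$. This bounds the average mutual information between $\sigma$ and the data.

The signs are independent, so Pinsker's inequality shows that their final posterior means under $\mathbb Q_j$ satisfy
$$\frac1M\sum_j\sum_b\mathbb E_{\mathbb Q_j}\big[\bar\sigma^j(b)^2\big]\le2(v+1).$$

Now use (14) with $\xi=\eta^2$, whose mean is $\frac pK\sum_b\bar\sigma_t^j(b)^2$. Stopped at freezing, this mean is a $\mathbb Q_j$-submartingale. There are at most $n$ plays, so optional stopping at each play gives
$$\frac1M\sum_j\mathrm{KL}(\mathbb Q_j\,\|\,\mathbb P_0)\le v\min\Big\{1,\frac{2(v+1)}K\Big\}+1\le\frac{\log M}{20}.$$
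For the last step, if $K\le\log M$ then $v\le130c_0^2\log M$. Otherwise, $v\le130c_0^2\sqrt{K\log M}$.

Finally, $y\log y\ge-1/e$ implies
$$\mathrm{KL}(\mathbb Q_j\,\|\,\mathbb P_0)\ge\tfrac12\log M\cdot\mathbb Q_j(\text{frozen})-1/e.$$
The average freezing probability is therefore at most $1/8$.∎### E.3 Proof of Theorem 5.1

Call a cash-out a *hit* if its mean reward is $\frac12+3\Delta$, and a *miss* otherwise. A miss has mean reward at most $\frac12-\Delta$.

Put $p'=p/2$, so that $Gp'=1/20$. Visiting the special rooms and cashing out only on hits shows that
$$J^\star\ge\tfrac12+3\Delta\big(1-(1-p')^G\big)\ge\tfrac12+3\Delta Gp'\cdot\tfrac{39}{40}.$$
For stage $g$, draw the special room's observation in every episode, and let $X_g\sim\mathrm{Bin}(T,p')$ count the draws that permit a hit. Define
$$Z_g=X_g-\mathrm{Hit}_g+\mathrm{Miss}_g,$$
where $\mathrm{Hit}_g\le X_g$ and $\mathrm{Miss}_g$ count the hits and misses of that stage. Comparing expected rewards gives
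$$\mathbb E[\mathrm{Reg}]\ge\Delta\sum_g\mathbb EZ_g-\tfrac3{40}\Delta Gp'T.\tag{15}$$

Let $N=\lfloor p'T\rfloor\ge32$ and $n=\lfloor8N/(K(A-1))\rfloor\le N/4$. Let $\mathcal E$ be the event that, among the first $N$ cash-outs of stage $g$, at most $n$ use its special pair $(k,a)$.

The law $\mathbb P_0$ does not depend on $(k,a)$. By Markov's inequality, $\mathbb P_0(\mathcal E)\ge7/8$ on average over this pair. Switching off the exception after $n$ plays does not change the probability of $\mathcal E$.

Lemma E.1 applies. Its first condition holds by the choice of $\Delta$ and $n$. Its second holds because $\Delta^2T=c_0^2G^2KA\tau_0$ and $L\ge C\log(HSA)$. Under the prior, we thus have $\mathbb P(\mathcal E)\ge5/8$.

By Chebyshev's inequality, $X_g\ge N/2$ with probability at least $7/8$. Suppose both events hold. If the stage has at least $N$ cash-outs, then $\mathrm{Miss}_g\ge3N/4$. Otherwise, $\mathrm{Hit}_g\le N/4$. In both cases $Z_g\ge N/4$, so
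$$\mathbb EZ_g\ge N/8\ge p'T/9.$$
Substituting into (15),
$$\mathbb E[\mathrm{Reg}]\ge\frac{\Delta T}{600}\gtrsim G\sqrt{KA\tau_0T}\gtrsim\frac H{\log S}\sqrt{SA(L+\sqrt{SL})\,T}.$$
Some instance in the support of the prior attains this bound. ∎

Corollary 5.2 follows by combining Theorems 3.1, 4.2 and 5.1.
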